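# Optimal Sample Sizes for Safe Policy Updates under Gradient Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for safe reinforcement learning (RL) repeatedly look for a policy update that raises the reward and lowers the active costs. Gu et al. proposed spending more samples on an update when the reward and safety gradients conflict. We determine how many samples an update needs. For any number of objectives and every Gram matrix of their gradients, we identify the best common rate of improvement obtainable from $n$ episodes, with its exact leading constant. A simple split-batch rule attains this rate. For a fixed number of objectives, its sequential version finds the smallest batch that can certify an improvement, up to a constant and an iterated logarithm. This batch grows at most like $\sqrt d$ in the noise dimension $d$, whereas norm tests require order $d$. We also prove a phase transition at $90^\circ$. If two gradients are known to meet at an angle of at most $90^\circ$, the minimax batch size is independent of $d$. At every fixed obtuse angle it has order $\sqrt d$, and ordinary gradient surgery needs order $d$. All lower bounds hold in tabular constrained MDPs with softmax policies.

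## 1 Introduction

Safe RL maximizes an expected reward subject to limits on expected costs [1]. Primal methods such as CRPO [2] and PCRPO [3] do so without dual variables. Near the boundary of the safe set, PCRPO combines the reward and safety gradients so that both objectives improve. ESPO [4] adds *sample manipulation*: it enlarges the batch when the two gradients form an obtuse angle and shrinks it otherwise.

The sample-efficiency result in [4] assumes that the evaluation error is affine in the batch size, and concludes that some reallocation of samples helps. Two issues remain.

- The necessary batch size is unknown. Standard rules sample until every gradient is accurate, although an update only needs one good direction.
- The role of $90^\circ$ is unexplained. With exact gradients, a common ascent direction exists at every angle below $180^\circ$.

This leads to our question: **how many samples does a safe improvement require, and how does that number depend on gradient conflict?**

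Let $\Gamma$ be the Gram matrix of the $m$ gradients, measured in units of the noise. Let $d$ be the noise dimension, $\Delta\subset\mathbb R^m$ the probability simplex, and $L=\log(1/\delta)$ for a failure probability $\delta$. We make three contributions.

- **The optimal rate of improvement.** With $n$ episodes, the best rate at which all objectives can be improved is
$$\rho_n(\Gamma):=\Big(\min_{p\in\Delta}\;p^\top\Gamma\big(\Gamma+\tfrac dnI\big)^{-1}\Gamma p\Big)^{1/2},\tag{1}$$
up to a factor $1+o(1)$, whenever $n\rho_n^2/(m+L)\to\infty$ (Theorem 4.1).

- **The optimal adaptive batch size.** For fixed $m$, the number of episodes needed to certify an improvement is governed by the convex program
$$N_L(\Gamma):=\min\big\{L\,\lambda^\top\Gamma\lambda+\sqrt{dL}\,\|\lambda\|\;:\;\lambda\in\mathbb R^m,\ \Gamma\lambda\ge\mathbf 1\big\}.\tag{2}$$
One rule attains this size and the optimal gain per episode for every $\Gamma$, up to constants and iterated logarithms. It knows neither $\Gamma$ nor $d$ (Theorem 4.2).

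- **A phase transition at $90^\circ$.** For two gradients of norm at least $s$ and angle at most $\theta$, the minimax batch size has order
$$1+\frac{L+\chi^2\sqrt{dL}}{s^2\cos^2(\theta/2)},\qquad \chi:=\max\{0,-\cos\theta\}.\tag{3}$$
The dimension therefore enters exactly when the gradients can conflict (Theorem 4.4).

## 2 Related Works

**Batch sizes for improvement.** The norm test [5] samples until the gradient error is smaller than the gradient. Papini et al. [6] use related error bounds to obtain monotone policy improvement. Zhao et al. [7] and Yang [8] extend the norm test to several objectives. If $\kappa$ is the best common ascent rate with exact gradients, their conditions require at least order $d/\kappa^2$ samples in our model. Our $N_L$ never exceeds $(L+\sqrt{dL})/\kappa^2$.

For one objective, the inner product test [9] uses the fact that ascent is easier than estimation. In that case (1) reduces to the noise-scale curve of McCandlish et al. [10]. To our knowledge, matching bounds for several objectives were not known.

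**Gradient manipulation.** MGDA [11, 12] and PCGrad [13] compute mixing weights from a Gram matrix, and mini-batch noise biases these weights [14]. Chen et al. [15] remove the bias of the Gram matrix by using two independent batches, an idea that we also use. Recent analyses [16, 17] bound the stationarity gap or the direction error under growing batches. They do not identify the batch that an improving update requires.

**Certification and testing.** Choosing a policy on one part of the data and testing it on another is standard in high-confidence policy improvement [18]. Wang [19] gives instance-optimal certificates for a given candidate policy. Here the candidate must be found as well. For $m=1$, our certificate is a known-variance form of the cross statistic of Kim and Ramdas [20]. The $\sqrt d$ detection rate and the random-sign mixtures in our proofs are classical [21]. The matrix $\Gamma(\Gamma+\frac dnI)^{-1}$ in (1) is the shrinkage factor of matrix empirical Bayes [22].

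## 3 Problem Formulation

Consider an episodic constrained MDP (CMDP) and a policy with parameter $w\in\mathbb R^D$. Let $J_1,\dots,J_m$ be the objectives to be improved at $w$, namely the reward value and the negatives of the active cost values. Write $g_i=\nabla J_i(w)$, $G=[g_1,\dots,g_m]$ and $\Gamma=G^\top G$.

Norms are Euclidean or spectral. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants. Throughout, $\delta\le1/2$.

**Assumption 3.1.** Episodes give independent copies of an estimate $G+\Xi$. There is a matrix $\Sigma\succeq0$ with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le d$ such that
$$\mathbb E\exp(u^\top\Xi\lambda)\le\exp\big(\tfrac12\|\lambda\|^2u^\top\Sigma u\big)\qquad\text{for all }u,\lambda.$$

The condition $\|\Sigma\|\le1$ means that each objective is measured in units of a known noise bound. By Hölder's inequality, the assumption holds under any dependence between the objectives if each column of $\Xi$ is sub-Gaussian with proxy $\Sigma/m$.

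The *margin* of a direction $v$ is
$$\mu(v)=\min_i\,\langle g_i,v\rangle/\|v\|,\qquad\mu(0)=0.$$
If the objectives are $\beta$-smooth and $\mu(v)>0$, a step of length $\mu(v)/\beta$ raises each of them by at least $\mu(v)^2/(2\beta)$. We therefore call $\mu(v)_+^2$ the *gain* of $v$. For a matrix $A$ with $m$ columns, put
$$\kappa(A)=\min_{p\in\Delta}\|Ap\|=\max_{\|v\|\le1}\min_i(A^\top v)_i .$$
The best margin with exact gradients is $\kappa(G)$.

**Chain CMDPs.** Our lower bounds use the following tabular instances, one for each $G\in\mathbb R^{d\times m}$. An episode visits states $1,\dots,d$ in order. At state $j$, the agent chooses $a_j\in\{\pm1\}$, and objective $i$ receives $a_jG_{ji}$ plus independent $\mathcal N(0,1)$ noise. The softmax policy has $\mathbb Ea_j=\tanh w_j$, so the gradient matrix at $w=0$ is $G$.

Multiplying each signal by $a_j$ gives the policy-gradient estimate $G+\Xi$, where $\Xi$ has independent standard Gaussian entries. This law does not depend on how the actions were chosen. Moreover, any Markov policy has values $G^\top v$ with $v_j=\mathbb Ea_j$. Our lower bounds therefore cover learners that explore arbitrarily and return any Markov policy.

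A sequential procedure stops after $T\le\infty$ episodes and returns $v$. It is *$\delta$-sound* if $\mathbb P(T<\infty,\ \mu(v)\le0)\le\delta$ on every chain CMDP.

## 4 Algorithm Design and Analysis

### 4.1 The Split-Batch Direction

Let $X$ and $Y$ be the average gradient matrices of two independent batches, of sizes $n$ and $n'\le n$. Let $\Pi$ be the orthogonal projector onto the column span of $X$. We apply MGDA to the projection of the second batch:
$$v=\Pi Y\hat p,\qquad\hat p\in\arg\min_{p\in\Delta}\|\Pi Yp\|.\tag{4}$$
The *certified margin* is
$$\hat\mu=\|v\|-\eta,\qquad\eta=\frac{\sqrt m+\sqrt{2\log(m/\delta)}}{\sqrt{n'}}.\tag{5}$$
The first batch selects a subspace of dimension at most $m$, so the second batch meets only $m$ dimensions of noise. The computation takes $O(Dm^2)$ operations and one quadratic program in $m$ variables.

### 4.2 Sample Size Selection

For $k=1,2,\dots$, compute (4) and (5) from fresh batches with $n=n'=2^k$ and confidence level $\delta_k=\delta/(2k^2)$. Stop at the first $k$ for which
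$$\hat\mu\ge\eta,\tag{6}$$
and return $(v,\hat\mu)$.

### 4.3 Split-Batch Policy Optimization (SBPO)

Suppose that all values are $\beta$-smooth and the cost values are $B$-Lipschitz. Fix a width $h>0$ for the soft region. At a feasible policy, include among the objectives the reward and every constraint whose slack may be below $h$. At the $j$-th update, run Section 4.2 at level $\delta/(2j^2)$, and move a distance $\alpha=\min\{\hat\mu/\beta,\,h/B\}$ along $v$.

When the certificate is valid, each included objective rises by at least $\alpha\hat\mu/2$, and each omitted cost rises by at most $h$. Theorem 4.2(a) and a union bound then give the following guarantee. If Assumption 3.1 holds at every iterate, then with probability at least $1-\delta$ all iterates are feasible and the reward increases at every update.

### 4.4 Theoretical Analysis of SBPO

All proofs are in Appendix A.

**I: The optimal margin at every batch size.**

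**Theorem 4.1.**

(a) *Under Assumption 3.1, the direction (4) satisfies $\mu(v)\ge\hat\mu$ with probability at least $1-\delta$. For every $\varepsilon\in(0,1/2]$, with probability at least $1-2\delta$,*
$$\mu(v)\ge\hat\mu\ge(1-\varepsilon)\rho_n(\Gamma)-C\sqrt{\frac{m\log(3/\varepsilon)+L}{n'}}.$$

(b) *Let $d\ge2m$ and $\Gamma\succeq0$. For every procedure that uses at most $n$ episodes, there is a chain CMDP with Gram matrix $\Gamma$ on which, with probability at least $1-\delta$,*
$$\mu(v)\le\rho_n(\Gamma)+C\sqrt{(m+L)/n}.$$

Part (b) applies even to procedures that know $\Gamma$. Suppose that $n\rho_n^2/(m+L)\to\infty$, and let $\varepsilon$ and $n'/n$ tend to zero slowly. Since $\rho_n^2/n$ is nonincreasing, the two bounds then agree up to a factor $1+o(1)$ at equal total budgets.

**II: Instance-optimal sample manipulation.**

**Theorem 4.2.** *Let $T$ be the total number of episodes used for an update. When $\kappa(G)>0$, write $N=N_L(\Gamma)$ and $\Lambda=1+(m+\log\log(N+3))/L$.*

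(a) *Under Assumption 3.1, the rule of Section 4.2 returns a pair with $\mu(v)<\hat\mu$ with probability at most $\delta$. In particular, it is $\delta$-sound. If $\kappa(G)>0$, then with probability at least $1-2\delta$,*
$$T\le C\Lambda(N+1)\qquad\text{and}\qquad\frac{\mu(v)_+^2}{T}\ge\frac{cL}{\Lambda^2(N+1)^2}.$$

(b) *Let $d\ge2m$ and $L\ge Cm$, and fix any Gram matrix $\Gamma$ with $\kappa(G)>0$. For every $\delta$-sound procedure, there is a chain CMDP with Gram matrix $\Gamma$ on which, with probability at least $1/2$,*
$$T\ge\frac{N}{32m}\qquad\text{and}\qquad\frac{\mu(v)_+^2}{T}\le\frac{Cm^2L}{N^2}.$$

Thus, for fixed $m$, the smallest certifiable batch also gives the best order of gain per episode. For one reward and one cost, the program (2) has a closed form.

**Proposition 4.3.** *Let $m=2$, and let the gradients have norms $a\ge b>0$ and angle $\theta<180^\circ$. Then*
$$N_L\asymp\begin{cases}\dfrac1{b^2}\min\Big\{L+\sqrt{dL},\ \dfrac L{\cos^2\theta}+\dfrac ba\,\dfrac{\sqrt{dL}}{\cos\theta}\Big\},&\theta<90^\circ,\\[3mm]\dfrac{L+\sqrt{dL}}{b^2\sin^2\theta},&\theta\ge90^\circ.\end{cases}$$

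At an acute angle, a strong gradient can supply the direction for a weak one, and the dimension drops out as $a/b$ grows. From $90^\circ$ onward, the strength of the larger gradient does not affect the order of $N_L$.

**III: The phase transition at a right angle.**

Certification includes the cost of learning whether there is a conflict. To isolate the cost of resolving one, we now give the learner a bound on the angle.

Let $\mathcal G(\theta,s)$ be the set of gradient pairs with norms at least $s$ and angle at most $\theta$. Let $n^\star(\theta,s)$ be the least fixed number of episodes with which some procedure achieves $\mathbb P(\mu(v)>0)\ge1-\delta$ for all $G\in\mathcal G(\theta,s)$ and all noise satisfying Assumption 3.1.

**Theorem 4.4.** *For all integers $d\ge2$ and all $\delta\le1/8$, $s>0$ and $\theta\in[0^\circ,180^\circ)$, the quantity $n^\star(\theta,s)$ is within universal constant factors of (3). The lower bound holds on chain CMDPs. Given its budget, the procedure attaining the upper bound uses neither $\theta$ nor $s$.*

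Familiar updates do not attain this rate. Call $v=X\phi(X^\top X)$ a *same-batch rule* if $\phi$ takes values in $\Delta$, is invariant under positive scaling of its argument, and is continuous at $I$. Up to the length of $v$, this covers MGDA, PCGrad, and the soft-region update of [3, 4] with fixed mixing weights.

**Proposition 4.5.** *For every same-batch rule and every $\theta\in(90^\circ,180^\circ)$, there are $c_0,d_0>0$ with the following property. If $d\ge d_0$ and $n\le c_0d/s^2$, then $\mathbb P(\mu(v)<0)\ge1/5$ on some chain CMDP in $\mathcal G(\theta,s)$.*

**IV: Many constraints.**

Some dependence on $m$ is unavoidable. In the worst case it is additive, up to a logarithm.

**Proposition 4.6.** *Let $m\ge2$, $d\ge3$, $\delta\le1/8$ and $L'=\log(m/\delta)$. Let $n^\star$ be the minimax number of episodes over the class $\{G:\kappa(G)\ge\kappa_0\}$. Then*
$$c\,\frac{\sqrt{dL}+L+\min\{m,d\}}{\kappa_0^2}\le n^\star\le C\Big(1+\frac{\sqrt{dL'}+L'+\min\{m,d\}}{\kappa_0^2}\Big).$$

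This proposition concerns samples only, and we make no claim about the running time of its procedure.

## 5 Examples and Evaluation

### 5.1 Comparison with Norm Tests

The table lists orders of batch sizes for two objectives with $L\le d$. In the first two rows the acute angle is fixed. The last column is a worst case over gradients of norm at least $b$.

| Gradients | Norm test | Certified, $N_L$ | Angle known, $n^\star$ |
|---|---|---|---|
| acute, $a=b$ | $d/b^2$ | $\sqrt{dL}/b^2$ | $L/b^2$ |
| acute, $a\ge b\sqrt{d/L}$ | $d/b^2$ | $L/b^2$ | $L/b^2$ |
| obtuse | $d/(b\sin\theta)^2$ | $\sqrt{dL}/(b\sin\theta)^2$ | $(L+\chi^2\sqrt{dL})/(b\sin\theta)^2$ |

Ignoring $\Lambda$, in the first and third rows SBPO uses batches smaller than the norm test's by a factor $\sqrt{d/L}$, with the same order of gain per episode. In the second row, it also improves the gain per episode by a factor $d/L$.

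The first row shows a limit of angle-based sampling. A sound learner that must infer the alignment from data cannot collect the whole saving that knowing it would bring.

### 5.2 One-Step CMDPs with Bounded Signals

The phase transition does not depend on long episodes or Gaussian noise. Let $d$ be even, and draw a state $j$ uniformly from $\{1,\dots,d\}$. The policy chooses $a\in\{\pm1\}$ with mean $\tanh(\sqrt d\,w_j)$. It receives independent signals $R_1,R_2\in\{\pm1\}$ with means $a\sqrt d\,G_{ji}$. The gradient matrix at $w=0$ is $G$.

**Proposition 5.1.** *For these CMDPs and $\delta=1/8$, the upper bound of Theorem 4.4 holds. If $\theta$ is obtuse and $s\max\{1,|\tan\theta|\}\le1/3$, every procedure for $\mathcal G(\theta,s)$ needs at least $c\sqrt d\cot^2\theta/s^2$ episodes.*

For fixed $\theta$ and fixed small $s$, aligned objectives can thus be improved from a constant number of episodes. Conflicting objectives require the square root of the number of states.

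## 6 Conclusion

We determined the sample size of a safe policy update from the Gram matrix of the gradients, and gave a simple rule that attains it. The right-angle criterion of [4] marks the point at which the minimax batch size begins to depend on the dimension.

Our lower bounds concern a single update, and they need not add up along a run if data are reused across policies. They use isotropic noise, so the upper bounds may be improvable for particular anisotropic covariances. The gap in $m$ in Theorem 4.2 also remains open.

# Appendix

## A Proof of the Theoretical Analysis

### A.1 Preliminaries

**Notation.** Put $Z=X-G$ and $Z'=Y-G$. The columns of $X,Y,Z,Z'$ are $x_i,y_i,z_i,z_i'$. Let $P$ be the orthogonal projector onto the span of the gradients. Formula (1) defines $\rho_n$ for every real $n>0$, and (2) defines $N_\ell$ for every $\ell>0$.

**Concentration.** Suppose that $\mathbb Ee^{\langle u,z\rangle}\le e^{u^\top Su/2}$ for all $u$. Then $\|z\|\le\sqrt{\operatorname{tr}S}+\sqrt{2\|S\|x}$ with probability at least $1-e^{-x}$ [23]. Hence, for a fixed unit vector $\lambda$ and a fixed orthogonal projector $Q$ of rank $r$,
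$$\sqrt n\,\|QZ\lambda\|\le\sqrt{\min\{r,d\}}+\sqrt{2x}\quad\text{with probability at least }1-e^{-x}.\tag{7}$$
If $n'=n$, we can condition on $z_j$ and apply (7) with $r=1$. This gives
$$n\,|\langle z_i',z_j\rangle|\le(1+\sqrt{2x})(\sqrt d+\sqrt{2x})\quad\text{with probability at least }1-2e^{-x}.\tag{8}$$

We also use the following standard facts.

- **(F1)** For $k\ge m$, all singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt m+\sqrt{2x}$ of $\sqrt k$, with probability at least $1-2e^{-x}$ [24].
- **(F2)** If $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|\le1$, then $\mathbb P(\langle\omega,v\rangle>\sqrt{2x/k})\le e^{-x}$.
- **(F3)** If $f$ is a smooth positive probability density relative to $\nu=\mathcal N(0,I/n)$, then $\int f\log f\,d\nu\le\frac1{2n}\int\|\nabla\log f\|^2f\,d\nu$ [25].
- **(F4)** For every event $A$, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log(1/\mathbb Q(A))-\log2$. The right side is at least $L/6$ when $\mathbb P(A)\ge1/2$ and $\mathbb Q(A)\le\delta\le1/8$.
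- **(F5)** Orthogonal projectors satisfy $\|\Pi-\Pi_0\|\le1$. If their ranks agree, then $\|\Pi-\Pi_0\|=\|(I-\Pi)\Pi_0\|$.

**Reduction for lower bounds.** In a chain CMDP the average gradient estimate is a sufficient statistic. A procedure with at most $n$ episodes can therefore be simulated from $X=G+Z$ and independent randomness, where $Z$ has independent $\mathcal N(0,1/n)$ entries. This remains true for real $n$, because extra noise can be added to $X$.

### A.2 Key Lemmas

The proofs of these lemmas are in Appendix A.7. The first lemma underlies both directions of Theorem 4.1. Its error term does not depend on the size of $G$.

**Lemma A.1 (Projection).** *Let $X=G+\sqrt t\,W+E$ with $t>0$, $W^\top W=I$ and $G^\top W=0$. Let $\Pi$ project onto the column span of $X$. For every $q\in\mathbb R^m$,*
$$\Big|\,\|\Pi Gq\|-\big(q^\top\Gamma(\Gamma+tI)^{-1}\Gamma q\big)^{1/2}\Big|\le2\|E\|\,\|q\|.$$

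**Lemma A.2 (Arbitrary noise).** *For every $X=G+Z$ and every $t>0$,*
$$\kappa(\Pi G)\ge\rho_{d/t}-2\|PZ\|-2(\|Z\|-\sqrt t)_+.$$

**Lemma A.3 (Gaussian noise).** *Let $d\ge2m$, and let $Z$ have independent $\mathcal N(0,1/n)$ entries. Then $Z=\sqrt{d/n}\,W+E$ with $W$ as in Lemma A.1, and $\sqrt n\|E\|\le4\sqrt m+2\sqrt{2x}$ with probability at least $1-4e^{-x}$. In particular, $n\,\mathbb E\|E\|^2\le Cm$.*

**Lemma A.4 (Relating $\rho_n$ and $N_\ell$).** *The quantity $\rho_n$ is nondecreasing in $n$, and $\rho_n^2/n$ is nonincreasing. If $\kappa(G)>0$, then:*

1. *$n\ge N_\ell$ implies $n\rho_n^2\ge\ell$, which in turn implies $n\ge N_\ell/2$;*
2. *$N_{K\ell}\le KN_\ell$ for $K\ge1$, and $N_\ell\le(\ell+\sqrt{d\ell})/\kappa(G)^2$.*

### A.3 Proof of Theorem 4.1

**Part (a).** Condition on $X$. By (7), with probability at least $1-\delta$ we have $\max_i\|\Pi z_i'\|\le\eta$. The minimum-norm point $v$ satisfies $\langle\Pi y_i,v\rangle\ge\|v\|^2$ for all $i$. Since $v=\Pi v$,
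$$\langle g_i,v\rangle\ge\|v\|^2-\eta\|v\|.$$
Thus $\mu(v)\ge\hat\mu$. On the same event, $\|v\|=\kappa(\Pi Y)\ge\kappa(\Pi G)-\eta$, so $\hat\mu\ge\kappa(\Pi G)-2\eta$.

Take an $\varepsilon$-net of the unit sphere of $\mathbb R^m$ with at most $(3/\varepsilon)^m$ points. Apply (7) to each point, with $Q=I$ and with $Q=P$, at $x=m\log(3/\varepsilon)+\log(2/\delta)$. With probability at least $1-\delta$,
$$\|Z\|\le\frac{\sqrt d+\sqrt{2x}}{(1-\varepsilon)\sqrt n},\qquad\|PZ\|\le\frac{\sqrt m+\sqrt{2x}}{(1-\varepsilon)\sqrt n}.$$
Lemma A.2 with $t=d/((1-\varepsilon)^2n)$ gives $\kappa(\Pi G)\ge\rho_{(1-\varepsilon)^2n}-C\sqrt{x/n}$. By Lemma A.4, $\rho_{(1-\varepsilon)^2n}\ge(1-\varepsilon)\rho_n$. This proves (a).

**Part (b).** Fix $G_0$ with Gram matrix $\Gamma$, and let $G=UG_0$ with $U$ a Haar-distributed orthogonal matrix. It suffices to prove the bound under this prior.

Relative to the prior, the posterior density of $G$ is proportional to $\exp(n\operatorname{tr}X^\top G)$. The posterior is therefore invariant under every orthogonal map that fixes the columns of $X$. Consequently, for each fixed $q$,
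$$\text{given }X,\text{ the law of }(I-\Pi)Gq\text{ is orthogonally invariant in the range of }I-\Pi.\tag{9}$$
This range almost surely has dimension $d-m\ge d/2$.

Let $p$ attain (1), and assume without loss of generality that $\|v\|=1$. Then
$$\mu(v)\le\langle Gp,v\rangle\le\|\Pi Gp\|+\langle(I-\Pi)Gp,v\rangle.$$
By Lemmas A.1 and A.3, the first term is at most $\rho_n+2\|E\|$.

Since $(I-\Pi)X=0$, we have $\|(I-\Pi)Gp\|\le\|Z\|\le\sqrt{d/n}+\|E\|$. Given $X$, the output $v$ is independent of $G$. By (9) and (F2), the second term is at most $2\sqrt{x/n}+\|E\|$ with probability at least $1-e^{-x}$. Take $x=\log(5/\delta)$ and use the tail bound of Lemma A.3. ∎

### A.4 Proof of Theorem 4.2

**Part (a).** Since $\sum_k\delta_k\le\delta$, all certificates are valid with probability at least $1-\delta$. At the stopping stage, $\hat\mu\ge\eta>0$. This proves soundness.

Put $K_k=m+L+\log k$. Apply Theorem 4.1(a) at stage $k$ with $\varepsilon=1/2$. For a universal constant $C_1\ge1$, if $2^k\rho_{2^k}^2\ge C_1K_k$, then (6) holds with probability at least $1-2\delta_k\ge1-\delta$. By Lemma A.4, it is enough that
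$$2^k\ge C_1N\big(1+(m+\log k)/L\big).\tag{10}$$

Let $k$ be the least integer with $2^k\ge C_2\Lambda(N+1)$, where $C_2\ge16$. Since $\Lambda\le Cm(N+3)$,
$$\log k\le C\big(\log\log C_2+m+\log\log(N+3)\big).$$
The right side of (10) is therefore at most $C(\log\log C_2)\Lambda N$, so (10) holds for a large universal $C_2$. Hence $T\le2^{k+2}\le C\Lambda(N+1)$ with probability at least $1-\delta$.

At the stopping stage, $\hat\mu^2\ge\eta^2\ge L/T$. This gives the bound on the gain per episode.

**Part (b): the stopping time.** Use the prior of Appendix A.3. Put $n=N/(32m)$ and $\ell=L/(8m)$. Lemma A.4 gives $n<N_\ell/2$, and therefore
$$n\rho_n^2<L/(8m).\tag{11}$$

Let $p$ attain (1) at this $n$, and put $q=p/\|p\|$. Let $\mathbb P$ be the law of $X$ under the prior. Let $\mathbb Q$ be its law when $G$ is replaced by $G'=G(I-qq^\top)$. Since $G'p=0$, no direction has a positive margin for $G'$. Soundness then gives $\mathbb Q(T\le n)\le\delta$.

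We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Split $X$ into $\xi=Xq$ and $X'=X(I-qq^\top)$. The matrix $X'$ has the same law under $\mathbb P$ and $\mathbb Q$, and $Zq$ is independent of $(G,X')$. Given $X'$, the vector $\xi$ has law $\mathcal N(0,I/n)$ under $\mathbb Q$. Under $\mathbb P$, its density relative to that law is
$$f(\xi)=\int\exp\big(n\langle\xi,Gq\rangle-\tfrac n2\|Gq\|^2\big)\,\mathbb P(dG\mid X').$$
Differentiating gives $\nabla\log f=n\,\mathbb E[Gq\mid X]$. By (9), this equals $n\,\mathbb E[\Pi Gq\mid X]$.

Now apply (F3), Jensen's inequality, and Lemmas A.1 and A.3. Since $\|p\|\ge m^{-1/2}$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac n2\mathbb E\|\Pi Gq\|^2\le\frac n2\mathbb E\big(\sqrt m\rho_n+2\|E\|\big)^2\le mn\rho_n^2+Cm.$$
By (11) and (F4), $\mathbb P(T\le n)\le1/8+(Cm+\log2)/L$. This is at most $1/4$ when $L/m$ exceeds a universal constant.

**Part (b): the gain per episode.** For $j\ge0$, let $n_j=2^jn$. For each $j\ge1$, truncate the procedure at $n_j$ episodes, returning $0$ if it has not stopped. Apply the bound of Appendix A.3 to it at level $2^{-j-2}$. With probability at least $3/4$ under the prior,
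$$\mu(v)\le\rho_{n_j}+C\sqrt{(m+j)/n_j}\qquad\text{for every }j\ge1\text{ with }T\le n_j.$$
With probability at least $1/2$, this event holds and $T>n$. If $n_{j-1}<T\le n_j$, then Lemma A.4 and (11) give
$$\frac{\mu(v)_+^2}T\le\frac{4\rho_{n_j}^2}{n_j}+\frac{C(m+j)}{n_j^2}\le\frac{4\rho_n^2}n+\frac{Cm}{n^2}\le\frac{CL}{n^2}.$$
If $T=\infty$, the gain per episode is zero. Averaging over the prior gives one instance with the stated property. ∎

### A.5 Proof of Theorem 4.4

Put $\kappa_0=s\cos(\theta/2)$. The bisector of the two gradients shows that $\kappa(G)\ge\kappa_0$ on $\mathcal G(\theta,s)$.

**The procedure.** Use two batches of size $n$. For a universal constant $C_1\ge1$, put
$$\zeta=C_1\sqrt{L/n},\qquad\tau=C_1^2(\sqrt{dL}+L)/n,$$
so that $\zeta^2\le\tau$. Compute (4) and (5) at level $\delta/4$. If $\hat\mu>0$, return that direction. Otherwise return
$$v'=\frac{x_1}{\nu_1}+\frac{x_2}{\nu_2},\qquad\nu_i=\big(\langle x_i,y_i\rangle_++4\tau\big)^{1/2}.$$

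**Upper bound.** If $C_1$ is large, then by (7) and (8), with probability at least $1-\delta/2$,
$$\|Pz_i\|\le\zeta,\qquad\|Pz_i'\|\le\zeta,\qquad|\langle z_i,z_i'\rangle|\le\tau\qquad(i=1,2).$$
Work on this event and on the event of Theorem 4.1(a) with $\varepsilon=1/2$. Together they have probability at least $1-\delta$. On them, the output is correct whenever $\hat\mu>0$.

Suppose first that $\kappa_0^2\ge C_2\tau$, where $C_2\ge1$ is a large universal constant. Lemma A.4 gives $n\rho_n^2\ge C_2L$, so $\hat\mu>0$.

Suppose now that $\kappa_0^2<C_2\tau$. We show that $v'$ is correct. With $a_i=\|g_i\|$,
$$|\langle x_i,y_i\rangle-a_i^2|\le2\zeta a_i+\tau\le a_i^2/2+3\tau.$$
It follows that $a_i^2/2+\tau\le\nu_i^2\le9\max\{a_i^2,\tau\}$. Hence, for $i=1,2$,
$$\langle g_i/a_i,v'\rangle\ge\tfrac13\min\{1,s/\sqrt\tau\}-\sqrt2\,\chi-2\zeta/\sqrt\tau.\tag{12}$$
If $n\ge C_3(L+\chi^2\sqrt{dL})/\kappa_0^2$, then
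$$\chi^2+\frac{\zeta^2}\tau\le\frac{2C_1^2}{C_3}\cdot\frac{\kappa_0^2}\tau\le\frac{2C_1^2C_2}{C_3}\min\Big\{1,\frac{s^2}\tau\Big\}.$$
So (12) is positive for a large universal $C_3$.

**Lower bound, first term.** Take $g_{1,2}=\pm s\sin(\theta/2)e_1+\kappa_0e_2$, and a second instance with $e_2$ replaced by $-e_2$. Success requires $v_2>0$ in the first instance and $v_2<0$ in the second. The divergence between them is $4n\kappa_0^2$. By (F4), $n\ge L/(24\kappa_0^2)$.

**Lower bound, second term.** Let $\theta$ be obtuse. Run the procedure on the auxiliary instance $(g_1,g_2)=(se_1,-se_1)$, whose law we call $\mathbb P_0$. One of the events $\{v_1\ge0\}$ and $\{v_1\le0\}$ has probability at least $1/2$. We treat the first case. In the other, perturb $g_2$ instead of $g_1$ below.

Let $\alpha=s|\tan\theta|$. Let $\omega$ have first coordinate $0$ and other coordinates independently uniform on $\{\pm(d-1)^{-1/2}\}$. Every instance
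$$(g_1,g_2)=(se_1+\alpha\omega,\ -se_1)$$
has angle $\theta$ and lies in $\mathcal G(\theta,s)$. On each of them, an output with $v_1\ge0$ fails to improve the second objective. Their mixture $\mathbb Q$ therefore satisfies $\mathbb Q(v_1\ge0)\le\delta$.

Put $u^2=n\alpha^2/(d-1)$, and let $\xi\sim\mathcal N(0,1)$. Using $\log\cosh y\ge y^2/2-y^4/12$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)=(d-1)\Big(\frac{u^2}2-\mathbb E\log\cosh(u\xi)\Big)\le\frac{n^2\alpha^4}{4(d-1)}.$$
By (F4),
$$n\ge\frac{c\sqrt{dL}\cot^2\theta}{s^2}\ge\frac{c\,\chi^2\sqrt{dL}}{4\kappa_0^2}.$$
The two lower bounds and $n^\star\ge1$ give (3). ∎

### A.6 Proofs of the Propositions

**Proposition 4.3.** Let $\theta\ge90^\circ$. Then $\Gamma^{-1}$ has nonnegative entries, so every feasible $\lambda$ satisfies $\lambda\ge\Gamma^{-1}\mathbf 1\ge0$. Put
$$S=\mathbf 1^\top\Gamma^{-1}\mathbf 1=\frac{\|g_1-g_2\|^2}{(ab\sin\theta)^2}\asymp\frac1{b^2\sin^2\theta}.$$
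Every feasible $\lambda$ has $\lambda^\top\Gamma\lambda\ge\mathbf 1^\top\lambda\ge S$ and $\|\lambda\|\ge S/\sqrt2$. The choice $\lambda=\Gamma^{-1}\mathbf 1$ has $\lambda^\top\Gamma\lambda=S$ and $\|\lambda\|\le S$. This proves the second case.

Let $\theta<90^\circ$, with $\|g_1\|=a$. The feasible points $(a^{-2},b^{-2})$ and $((ab\cos\theta)^{-1},0)$ give the two upper bounds. Conversely, every feasible $\lambda$ has $\|G\lambda\|\ge1/b$. If $\lambda_2\ge1/(2b^2)$, its objective value is therefore at least half the first term of the minimum. Otherwise, use
$$1\le(\Gamma\lambda)_2=ab\cos\theta\,\lambda_1+b^2\lambda_2=b\cos\theta\,\langle g_1/a,G\lambda\rangle+b^2\sin^2\theta\,\lambda_2.$$
This gives $\lambda_1\ge1/(2ab\cos\theta)$ and $\|G\lambda\|\ge1/(2b\cos\theta)$. The objective value is then at least a quarter of the second term. ∎

**Proposition 4.5.** By symmetry, assume that $\phi_1(I)\ge\phi_2(I)$. Then $\phi_2<2\phi_1$ on a neighborhood $\mathcal U$ of $I$. Choose gradients at angle $\theta$ with $\|g_1\|=2s/\chi$ and $\|g_2\|=s$, so that $\langle g_1,g_2\rangle=-2s^2$.

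By Lemma A.3, $\sqrt{n/d}\,X=W+\sqrt{n/d}\,(G+E)$. With probability at least $19/20$, the last term has norm at most $C(\sqrt{c_0}/\chi+d_0^{-1/2})$. For small $c_0$ and large $d_0$, this implies $(n/d)X^\top X\in\mathcal U$.

With probability $1/4$, both $\langle g_2,z_1\rangle$ and $\langle g_2,z_2\rangle$ are nonpositive. The two events occur together with probability at least $1/5$, and then $\langle g_2,v\rangle\le s^2(\phi_2-2\phi_1)<0$. ∎

**Proposition 4.6, upper bound.** Take two batches of size $n$ and put $M=Y^\top X$. By Brouwer's theorem, the map $p\mapsto\operatorname{proj}_\Delta(p-Mp)$ has a fixed point $p$. It satisfies $(Mp)_i\ge p^\top Mp$ for all $i$. Return $v=Xp$.

By (7) and (8), with probability at least $1-\delta$, for all $i,j$,
$$\|Pz_i\|,\|Pz_i'\|\le\zeta:=C\sqrt{\frac{\min\{m,d\}+L'}n},\qquad|\langle z_i',z_j\rangle|\le\tau:=C\,\frac{\sqrt{dL'}+L'}n.$$
Put $r=\|Gp\|\ge\kappa_0$. Then
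$$\langle g_i,v\rangle\ge(Mp)_i-\zeta r-\tau\ge p^\top Mp-\zeta r-\tau\ge r^2-3\zeta r-2\tau.$$
This is positive once $\zeta\le\kappa_0/6$ and $\tau<\kappa_0^2/4$, which the stated budget ensures.

**Proposition 4.6, lower bound.** Place the instances of Appendix A.5, with $\theta=120^\circ$ and $s=4\kappa_0$, in the first $d-1$ coordinates. Give every further objective the gradient $2\kappa_0e_d$. Then $\kappa(G)\ge\kappa_0$, and we obtain $n^\star\ge c(\sqrt{dL}+L)/\kappa_0^2$. This settles $m=2$.

For $m\ge3$, put $r=\min\{\lfloor(m-1)/2\rfloor,d-1\}$ and $\alpha=5\kappa_0$. Let $e_0,\dots,e_r$ be coordinate vectors, and let $\sigma$ be uniform on $\{\pm1\}^r$. Use the gradients
$$\alpha\Big(-\tfrac12e_0+r^{-1/2}\sum_j\sigma_je_j\Big)\qquad\text{and}\qquad\alpha(e_0\pm\sqrt r\,e_j),\quad1\le j\le r,$$
repeating one of the latter as needed. The vector $e_0+\frac34r^{-1/2}\sum_j\sigma_je_j$ has margin $\alpha/5=\kappa_0$.

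For an output $v$, put $u_j=\sqrt r\,v_j/v_0$ if $\sqrt r\max_{1\le j\le r}|v_j|<v_0$, and put $u=0$ otherwise. Success implies that $S:=r^{-1}\sum_j\sigma_ju_j>1/2$. Since $S\ge-1$, we get $\mathbb ES\ge\frac12(1-\delta)-\delta\ge5/16$.

Two instances that differ only in $\sigma_j$ have divergence $2n\alpha^2/r$. Since $|u_j|\le1$, Pinsker's inequality gives $\mathbb E\sigma_ju_j\le\alpha\sqrt{n/r}$. Hence $n\ge cr/\kappa_0^2$, and $r\ge\min\{m,d\}/4$. ∎

**Proposition 5.1.** The estimate $\sqrt d\,aR_ie_j$ has mean $g_i$ and second moment $I$. Therefore $\mathbb E\|Qz_i\|^2\le\operatorname{rank}(Q)/n$ and $\mathbb E\langle z_i,z_i'\rangle^2\le d/n^2$.

For $m=2$ and $\delta=1/8$, Markov's inequality then gives every noise bound used in Appendices A.3(a) and A.5, up to constant factors. Enlarge $\eta$ by a constant, and apply Lemma A.2 with $t=Cd/n$. This gives $\mu(v)\ge\hat\mu\ge c\rho_n-C/\sqrt n$, and the upper bound of Appendix A.5 follows with larger constants.

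For the lower bound, repeat the last argument of Appendix A.5 with two changes. Replace $e_1$ by the normalized indicator of the first $d/2$ states. Let $\omega$ have independent uniform entries $\pm\sqrt{2/d}$ on the remaining states. All signal means then have absolute value at most $1/2$, and the law of $(j,aR_1,aR_2)$ does not depend on the policy.

Put $u=\operatorname{artanh}(\sqrt2\alpha)\le2\alpha$. Given its visit count $n_j$, a state in the second half contributes
$$n_j\log\cosh u-\mathbb E\log\cosh(uS_j)$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb Q)$, where $S_j$ is a sum of $n_j$ independent uniform signs. This vanishes for $n_j\le1$. Otherwise it is at most $u^4n_j^2/4\le u^4n_j(n_j-1)/2$.

Since $\mathbb E\,n_j(n_j-1)\le n^2/d^2$, the total divergence is at most $4\alpha^4n^2/d$. Now apply (F4). ∎

### A.7 Proof of Auxiliary Results

**Lemma A.1.** Let $X_0=G+\sqrt t\,W$, and let $\Pi_0$ project onto its column span. We have $X_0^\top X_0=\Gamma+tI$ and $X_0^\top G=\Gamma$. Thus
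$$\|\Pi_0Gq\|^2=q^\top\Gamma(\Gamma+tI)^{-1}\Gamma q,$$
and it suffices to show that $\|(\Pi_0-\Pi)G\|\le2\|E\|$.

First, $(\Pi_0-\Pi)X_0=(I-\Pi)X_0=-(I-\Pi)E$ has norm at most $\|E\|$.

Second, $\|\Pi_0-\Pi\|\le\|E\|/\sqrt t$. If $\|E\|\ge\sqrt t$, this is immediate from (F5). Otherwise $X$ has rank $m$, and (F5) gives
$$\|\Pi_0-\Pi\|=\|(I-\Pi)X_0(\Gamma+tI)^{-1/2}\|\le\|E\|/\sqrt t.$$
Apply these two bounds to $G=X_0-\sqrt t\,W$. ∎

**Lemma A.2.** Let $Z_0=\min\{1,\sqrt t/\|Z\|\}(I-P)Z$ and $E=Z-Z_0$. Then
$$\|Z_0\|\le\sqrt t,\qquad G^\top Z_0=0,\qquad\|E\|\le\|PZ\|+(\|Z\|-\sqrt t)_+.$$
Append $m$ zero rows to $G$ and $E$. Append the rows of $(tI-Z_0^\top Z_0)^{1/2}$ to $Z_0$ and $X$. Mark the enlarged matrices with a superscript $+$. They satisfy the hypotheses of Lemma A.1 with $W=Z_0^+/\sqrt t$.

For all $p$ and $\lambda$, we have $\langle G^+p,X^+\lambda\rangle=\langle Gp,X\lambda\rangle$ and $\|X^+\lambda\|\ge\|X\lambda\|$. Hence, for every $p\in\Delta$,
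$$\|\Pi Gp\|\ge\|\Pi^+G^+p\|\ge\rho_{d/t}-2\|E\|.\qquad∎$$

**Lemma A.3.** Let $Q$ project onto an $m$-dimensional subspace that contains the gradients. Take the polar decomposition $(I-Q)Z=WS$. Almost surely $W^\top W=I$ and $G^\top W=0$, and
$$E=QZ+W\big(S-\sqrt{d/n}\,I\big).$$
Apply (F1) to the $m\times m$ and $(d-m)\times m$ Gaussian blocks, and use $\sqrt d-\sqrt{d-m}\le\sqrt m$. This gives the tail bound. Integrating it gives the second moment. ∎

**Lemma A.4.** For each eigenvalue $y$ of $\Gamma$, the function $y^2/(y+d/n)$ is nondecreasing in $n$, and $y^2/(ny+d)$ is nonincreasing. This proves the monotonicity claims.

Put $t=d/n$ and $A=(\Gamma+tI)^{-1/2}\Gamma$, so that $\rho_n=\kappa(A)$. By the max–min formula for $\kappa$, we have $\kappa(A)^{-1}=\min\{\|v\|:A^\top v\ge\mathbf 1\}$. Substituting $v=(\Gamma+tI)^{1/2}\lambda$ gives
$$\rho_n^{-2}=\min\big\{\lambda^\top\Gamma\lambda+\tfrac dn\|\lambda\|^2:\Gamma\lambda\ge\mathbf 1\big\}.$$
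So $n\rho_n^2\ge\ell$ holds exactly when some feasible $\lambda$ satisfies $n\ge A_1+A_2^2/n$, where $A_1=\ell\,\lambda^\top\Gamma\lambda$ and $A_2=\sqrt{d\ell}\,\|\lambda\|$. This inequality follows from $n\ge A_1+A_2$, and it implies $n\ge\max\{A_1,A_2\}$. This proves item 1.

The first claim of item 2 is immediate from (2). For the second, let $p$ attain $\kappa(G)$. Then $\Gamma p\ge\kappa(G)^2\mathbf 1$, so $\lambda=p/\kappa(G)^2$ is feasible. It has $\lambda^\top\Gamma\lambda=\kappa(G)^{-2}$ and $\|\lambda\|\le\kappa(G)^{-2}$. ∎
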